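# How Much Advance Notice Does Robust Empty Repositioning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erera, Morales and Savelsbergh call a repositioning plan robust if reactive moves can restore its feasibility for each outcome in an uncertainty set. These moves are chosen with the entire outcome in view. We ask how early deviations must be announced for an operator to find such moves in real time.

When the depots of a pool can all supply one another, notice equal to the longest travel time suffices for every robust plan and every uncertainty set. With one period less, stock may have to be multiplied by the number of depots. For lanes that depart in every period, we characterize the networks in which some notice independent of the horizon suffices for all robust plans. For provider-recipient networks with such lanes, $n$ time-space nodes and notice of one travel time, we determine up to constants the worst-case factor by which stock must grow. It is 1 for per-depot budgets, between 2 and 4 for absolute budgets, $\Theta(\log n/\log\log n)$ for a scaled budget, and $\Theta(\log n)$ for telescoping scaled budgets. All results concern feasibility rather than recovery cost.

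## 1 Introduction

Suppose that a container operator learns that a depot will be short of empties next week, and that several other depots could help. The right choice seems to depend on shortages that have not yet been announced, since a container lent today may be needed at home next month.

Erera et al. (2009) plan for such events with a two-stage model. A plan is accepted if each outcome in an uncertainty set admits a recovery flow, and the acceptable plans are described by inequalities on cuts of the time-space network. In their problem **TRP1** depots hedge separately, in **TRP2** they pool inventory, and in **TRP3** designated providers support designated recipients.

A recovery flow in this model may use the demands of the last week to choose the moves of the first. An operator sees only the bookings for the next few weeks. It is therefore unclear whether an accepted plan can actually be recovered. We ask how much notice makes this possible, and how much additional stock is needed when no fixed notice does.

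We obtain three groups of results.

- For **TRP2**, it suffices to learn each deviation in the last period from which every depot of the pool can still reach it. This holds for all timetables and all uncertainty sets. The policy solves one flow problem per pool and period. The notice cannot in general be shortened.

- For lanes that depart in every period, a notice independent of the horizon suffices for all robust plans if and only if the lanes form a hierarchy. The required notice can grow linearly with the depth of the hierarchy. A **TRP3** network fails this test as soon as one recipient has two providers.

- For **TRP3** with such lanes, we find the worst-case order of the additional stock for each uncertainty set proposed by Erera et al. Although these sets are interchangeable in the two-stage theory, they give four different answers.

Section 2 reviews earlier work, and Section 3 adds advance notice to the model. Section 4 contains the results and proofs. Section 5 discusses their use and their limitations.

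## 2 Related Literature

Our starting point is the cut characterization of Erera et al. (2009), which builds on the adjustable framework of Ben-Tal et al. (2004). Atamtürk and Zhang (2007) give related conditions for two-stage network design. Bakir et al. (2022) evaluate robust repositioning computationally on a rolling horizon. Jackson et al. (2019) study non-anticipative robust allocation from a single warehouse. Lorca et al. (2016) show, for power systems, that a two-stage robust solution may admit no non-anticipative implementation.

The principle that advance orders offset lead times is due to Hariharan and Zipkin (1995). Forecast horizons are surveyed by Chand et al. (2002), and Aronson and Chen (1986) develop a forward method for multiperiod flows. To our knowledge, this literature contains no horizon for repositioning that depends only on the network and preserves feasibility for all supplies and demands.

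Our stock bounds are related to online routing. Aspnes et al. (1997) lose a factor $O(\log n)$ in capacity on arbitrary request sequences, and Azar et al. (1995) show that a logarithmic loss is unavoidable even for bipartite assignment. We adapt both arguments, and show that the logarithmic loss can be beaten under a scaled budget. Our main tool for this extends the critical-set argument of Feldman et al. (1988), which turns expansion of small sets into online matching (see also Bauwens and Zimand, 2022).

El Housni and Goyal (2021) obtain a factor $O(\log n/\log\log n)$ for affine policies under a budget. Their recourse matrix is nonnegative, and their policies observe the whole outcome, so that result does not bound the gap studied here.

## 3 A Feasibility-Recovery Framework with Advance Notice

Let there be $m$ depots and periods $1,\dots,\rho$. We omit period 0, which has neither uncertainty nor reactive moves. The set $\mathcal V$ contains the $n=m\rho$ nodes $v_t^j$. Let $V_t^j=\{v_1^j,\dots,v_t^j\}$ and $V^j=V^j_\rho$. The *inventory arcs* are $a_t^j=(v_t^j,v_{t+1}^j)$, where $v_{\rho+1}^j$ is a common sink. The *reactive arcs* join different depots and point strictly forward in time. All arcs are uncapacitated. For a vector $g$ and a set $S$, we write $g(S)$ for the sum of $g$ over $S$.

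Planned repositioning moves cannot be cancelled. A plan $x$ therefore matters only through its *stock* $x(a_t^j)\in\mathbb Z_+$, and every stock arises from some nominal forecast. An *outcome* is a vector $\delta\in\mathbb Z^{\mathcal V}$ of deviations from the forecast. It defines net supplies

$$e(v_t^j)=x(a_t^j)-x(a_{t-1}^j)+\delta(v_t^j),$$

where the second term is omitted for $t=1$. A *recovery flow* is a nonnegative integer flow on inventory and reactive arcs with net outflow $e(v)$ at each $v\in\mathcal V$. Supplies that admit such a flow are *feasible*.

Call $U\subseteq\mathcal V$ *closed* if no arc enters it. Let $\partial U$ be the set of inventory arcs leaving $U$. A closed set meets each depot in an initial segment, so $\partial U$ contains at most one arc per depot. We use the following standard result, in the form given by Erera et al.

**Proposition 1** *Integer supplies $e$ are feasible if and only if $e(U)\ge0$ for every closed $U$. The same holds in the network that remains after a closed set is deleted.*

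A plan is *robust* for a finite set $\varphi$ of outcomes if every $\delta\in\varphi$ has a recovery flow. Since $e(U)=x(\partial U)+\delta(U)$, this is equivalent to

$$x(\partial U)\ \ge\ \vartheta(U):=\max_{\delta\in\varphi}\,\bigl(-\delta(U)\bigr)\qquad\text{for all closed }U.\tag{1}$$

The *budget sets* of Erera et al. consist of outcomes with $|\delta(v)|\le\hat b(v)$, where $\hat b\in\mathbb Z_+^{\mathcal V}$. Put $z(v)=|\delta(v)|/\hat b(v)$, with $0/0=0$. For positive integers $k$ and $k_1\le\dots\le k_\rho$, the budgets are:

- *scaled:* $z(\mathcal V)\le k$;
- *per-depot:* $z(V^j)\le k$ for each depot $j$;
- *telescoping scaled:* $z$ sums to at most $k_t$ over periods $1,\dots,t$, for each $t$;
- *absolute* and *telescoping absolute:* as in the two scaled cases, with $|\delta|$ in place of $z$.

**Definition 1 (Notice)** *A policy chooses the flows leaving period $t$ as a function of the deviations known in period $t$. Under notice $L$, these are the deviations of periods up to $t+L$. A plan is robust with notice $L$ if one policy produces a recovery flow for every $\delta\in\varphi$.*

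**Definition 2 (Stock Factor)** *The stock factor of a robust plan $x$ under notice $L$ is the infimum of the $c\ge1$ for which stock $cx$ is robust with notice $L$.*

In Definition 2 we permit fractional flows. This only strengthens our lower bounds, and all our upper bounds are attained with integer flows.

A *lane network* has at most one lane per ordered pair of depots. Each lane has a positive integer travel time and departs in every period that allows arrival by $\rho$. Depot $i$ *reaches* depot $j$ if $i=j$ or a path of lanes leads from $i$ to $j$. We assume there is at least one lane, and let $h$ be the largest finite shortest-path time between depots.

## 4 Recovering Robust Repositioning Plans

### 4.1 The Inventory-Pooling Problem

We first identify decisions that can safely be made from a limited window. The rule is to serve the window while leaving as many of the units now on hand idle as possible.

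**Proposition 2** *Let $\mathcal N$ be the nodes remaining after a closed set is deleted, and let $e$ be feasible on $\mathcal N$. Let $T\subseteq K\subseteq\mathcal N$ both be closed in $\mathcal N$, with $T$ contained in one period $t$. Put $T^+=\{v_{t+1}^j:v_t^j\in T\}$. Call a node of $\mathcal N\setminus K$ an exit if some arc leads to it from $K$. Suppose that every exit is reachable from every node of $T^+$.*

*Then one flow problem, which uses $e$ only on $K$, determines integer flows on the arcs leaving $T$ such that the resulting supplies on $\mathcal N\setminus T$ are feasible.*

**Proof:** Consider integer flows $y\ge0$ on the arcs inside $K$ whose surpluses

$$\sigma(v)=e(v)+(\text{inflow at }v)-(\text{outflow at }v)$$

are nonnegative on $K$. Such flows exist, because $K$ is closed and we may restrict a feasible flow to it. Choose $y$ to maximize $\sigma(T)$. Send $y$ on the arcs leaving $T$, and also hold the surplus of each node of $T$ in inventory.

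Let $y_T(v)$ be the flow that $y$ sends from $T$ directly to $v$, and let $p(v)$ be the held surplus arriving at $v$. The new supplies are $e'=e+y_T+p$. If $S\subseteq K\setminus T$ is closed in $\mathcal N\setminus T$, then $y$ enters $S$ only from $T$. Hence

$$e(S)+y_T(S)\ge0.\tag{2}$$

Form the residual network of $y$, which contains every arc inside $K$ and the reverse of every arc carrying flow. Let $C\supseteq T$ be the set of nodes that can reach $T$ in this network. Then $C$ is closed in $\mathcal N$, and no flow of $y$ leaves $C$. Moreover, $\sigma=0$ on $C\setminus T$, since otherwise a unit of surplus could be pushed to $T$. Therefore

$$e(C)=\sigma(T).\tag{3}$$

Now let $U$ be closed in $\mathcal N\setminus T$. If $U$ contains no exit, then $U\setminus K$ is closed in $\mathcal N$, so $e(U\setminus K)\ge0$. Adding (2) for $S=U\cap K$ gives $e'(U)\ge0$.

If $U$ contains an exit, then $T^+\subseteq U$, so $p(U)=\sigma(T)$. By (2) for $S=U\cap C$ and by (3),

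$$e'(U)\ \ge\ e(U\setminus C)+\sigma(T)\ =\ e(U\cup C)\ \ge\ 0.$$

The last inequality holds because $U\cup C$ is closed in $\mathcal N$. Proposition 1 completes the proof. □

Suppose now that the depots are partitioned into *pools*, with no reactive arcs between pools and an arbitrary timetable within each. For a node $v$, let $\lambda(v)$ be the last period $t$ such that $v$ is reachable from $v_t^i$ for every depot $i$ of its pool. If there is no such period, put $\lambda(v)=1$.

**Theorem 1** *Suppose that each $\delta(v)$ is known from period $\lambda(v)$ onward. Then a single policy produces a recovery flow for every outcome that has one. It solves one flow problem per pool and period, and does not depend on $\varphi$.*

*In particular, in a lane network with strongly connected pools, a plan is robust with notice $h$ if and only if it satisfies (1).*

**Proof:** The pools are independent, so consider one of them. In period $t$, let $\mathcal N$ be its nodes of periods at least $t$. Let $T$ be its nodes of period $t$, and put $K=\{v\in\mathcal N:\lambda(v)\le t\}$.

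The nodes of $\mathcal N\setminus K$ are exactly those reachable from every node of $T^+$. Thus $K$ is closed, contains $T$, and satisfies the exit condition. The current supplies on $K$ are known. Proposition 2 therefore fixes the flows of period $t$ and preserves feasibility, and induction on $t$ proves the first claim.

With strongly connected lanes, $\lambda(v_t^j)\ge\max\{1,t-h\}$, which gives the second. □

To see what happens with less notice, we use a bound that requires no notice at all.

**Proposition 3** *If $x(\partial U)\ge\sum_j\vartheta(U\cap V^j)$ for every closed $U$, then $x$ is robust with notice 0.*

**Proof:** Define $\delta^*$ by $\delta^*(V_t^j)=-\vartheta(V_t^j)$ for all $j$ and $t$. By Proposition 1, it has a recovery flow $f$. Use the reactive moves of $f$ for every $\delta\in\varphi$. The inventory on $a_t^j$ is then $f(a_t^j)+\vartheta(V_t^j)+\delta(V_t^j)\ge0$. □

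**Theorem 2** *Let $m\ge2$ depots be joined in all directions by lanes of time $h$. Over all horizons, budget sets and robust plans, the largest stock factor is 1 under notice $h$, and is exactly $m$ under every shorter notice.*

**Proof:** The first claim follows from Theorem 1. For budget sets, $\vartheta$ is monotone under inclusion. Hence $mx$ satisfies Proposition 3 whenever $x$ is robust.

For the lower bound, let $\rho=h+1$ and let the only stock be one unit held throughout at depot 1. Put $\hat b=1$ in period $\rho$ and $\hat b=0$ elsewhere, with scaled budget $k=1$. This plan is robust. With notice below $h$, the moves of period 1 cannot depend on the outcome, and later moves arrive too late. Depot 1 must therefore send a unit to every other depot and keep one itself. □

### 4.2 A Hierarchical Pooling Problem

We next consider lane networks that need not be strongly connected.

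**Definition 3 (Hierarchical Network)** *A lane network is hierarchical if, whenever two depots reach a common depot, one of them reaches the other. The level of a strong component is the number of components that reach it, including itself. The depth $\ell$ is the largest level.*

**Theorem 3** *Consider a lane network.*

*(a) If it is hierarchical, then under notice $\ell(h-1)+1$ a single policy produces a recovery flow for every outcome that has one.*

*(b) If it is not hierarchical, then for every $L$ there are a horizon, a scaled budget set with $k=2$, and a robust plan that is not robust with notice $L$.*

*(c) For all $\ell,h\ge2$, some hierarchical network with these parameters has a robust plan that requires notice at least $\ell(h-2)+2$.*

**Proof:** (a) We let upstream components commit earlier than downstream ones. For a component $P$ of level $r$ and a period $t$, give the pair $(P,t)$ the date $t-(\ell-r)(h-1)$. Process the pairs in order of date, breaking ties by increasing level. Pairs with date below 1 are processed in period 1.

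To process $(P,t)$, let $T$ be the nodes of $P$ in period $t$. Let $K$ be the undeleted nodes of periods at most $t+h$ at depots reached by $P$. Apply Proposition 2 and delete $T$.

We verify the hypotheses. The earlier periods of $P$ have been deleted. Any other component that reaches $P$ has smaller level, so its periods up to $t+h-1$ have also been deleted. Hence no remaining arc enters $T$, and the deleted set stays closed.

Consider a remaining arc whose head lies in $K$. Its tail lies at some depot $i$, in a period at most $t+h-1$. Both $i$ and $P$ reach the depot of the head. Thus either $P$ reaches $i$, or $i$ lies in another component that reaches $P$. In the second case the tail would have been deleted. So the tail is in $K$, and $K$ is closed.

Every exit lies at a depot reached by $P$, in a period at least $t+h+1$. It is therefore reachable from every node of $T^+$. Finally, $t+h$ exceeds the date of $(P,t)$ by at most $\ell(h-1)+1$, so the supplies on $K$ are known when needed.

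(b) Let $i$ and $i'$ both reach $j$, with neither reaching the other. Hold one unit at each of $i$ and $i'$ throughout, and let $\rho=h+L+1$. Put $\hat b=1$ at $v_{h+1}^j$, $v_\rho^i$ and $v_\rho^{i'}$, and $\hat b=0$ elsewhere. Any two of the three shortfalls can be met, so the plan is robust for $k=2$.

Let the shortfall at $j$ occur. The moves that meet it are made by period $h$, before anything about period $\rho$ is known. Say they deliver the unit from $i$. The other unit cannot reach $i$, so a shortfall at $v_\rho^i$ cannot be met.

(c) Level $r$ consists of two depots $i_r$ and $j_r$. The lanes $(i_r,i_{r+1})$ and $(j_r,j_{r+1})$ have time 1. Every other lane from a depot to one of equal or larger level is present and has time $h$. Put $p_r=h+1+(\ell-r)(h-2)$ and $\rho=p_1$.

One unit appears at $i_\ell$ in period 1. For $r<\ell$, one unit appears at each of $i_r$ and $j_r$ in period $p_{r+1}-1=p_r-h+1$. Each depot of level $r$ has a unit demand in period $p_r$. The demands at $i_1$, $j_1$ and $j_\ell$ are uncertain, with $\hat b=1$ and $k=2$. The others are nominal, and the plan meets them locally.

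The demand at $j_\ell$ can be reached only by the units of $j_{\ell-1}$ and $i_\ell$. Any other demand can be reached only by its local unit and, for $r>1$, by the unit at the tail of its lane of time 1.

If the demand at $j_\ell$ is absent, no move is needed. If it occurs together with the demand at $i_1$, then induction on $r$ shows that each unit of $i_r$ must serve its own depot. In particular, the unit of $i_\ell$ must not depart in period 1. Sending each unit of $j_r$ to $j_{r+1}$ completes a recovery.

If it occurs together with the demand at $j_1$, then each unit of $j_r$ must serve its own depot. The unit of $i_\ell$ must now depart for $j_\ell$ in period 1. Sending each unit of $i_r$ to $i_{r+1}$, for $r<\ell$, completes a recovery.

Thus the plan is robust, but two outcomes that differ only in period $p_1$ require different decisions in period 1. The notice must be at least $p_1-1=\ell(h-2)+2$. □

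### 4.3 The Restricted Inventory-Pooling Problem

Call a lane network *restricted* if its depots are divided into providers and recipients, and every lane leads from a provider to a recipient. This is the setting of **TRP3**. Such a network is hierarchical only if each recipient has at most one provider. We now determine how much stock compensates for the absence of a hierarchy.

**Definition 4 (Loan)** *A loan for $v_t^j$ is either the arc set $\{a_t^j,\dots,a_\rho^j\}$ or, for a reactive arc $(v_\tau^i,v_{\tau'}^j)$ with $\tau'\ge t$, the arc set*

$$\{a_t^j,\dots,a_{\tau'-1}^j\}\cup\{a_\tau^i,\dots,a_\rho^i\}.$$

To execute a loan, remove one unit of stock from each of its arcs, and send one unit along its reactive arc if it has one. This offsets a unit shortfall at $v_t^j$ and changes no flow before period $t-h$.

We treat a deviation $\delta(v)<0$ as $|\delta(v)|$ unit *requests*, taken in order of period. Positive deviations are left in inventory. If loans can be assigned to requests on arrival so that each arc $a$ is used at most $c\,x(a)$ times, then $cx$ is robust with notice $h$.

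**Proposition 4** *Consider a restricted network.*

*(a) If $P$ is a loan for $v$ and $U$ is closed, then $\mathbf 1_U(v)\le|P\cap\partial U|\le1+\mathbf 1_U(v)$.*

*(b) Let $\eta$ and $q$ be nonnegative integer vectors on inventory arcs and nodes, with $\eta(\partial U)\ge q(U)$ for all closed $U$. Then there is a family of loans, $q(v)$ for each $v$, that uses each arc $a$ at most $\eta(a)$ times.*

**Proof:** (a) Let $v=v_t^j$. The loan meets at most two depots. If $v\notin U$, then any arc of $\partial U$ at $j$ precedes $a_t^j$. This gives the upper bound. If $v\in U$, then either the arc of $\partial U$ at $j$ lies in $P$, or $v_{\tau'}^j\in U$. In the latter case $v_\tau^i\in U$, so the arc of $\partial U$ at $i$ lies in $P$.

(b) Let $f$ be a recovery flow for stock $\eta$ and outcome $-q$. Decompose $f-\eta$ into cycles and simple unit paths, traversing an arc backward where $f-\eta$ is negative. There are $q(v)$ paths from the sink to each $v$, and arc $a$ is traversed backward at most $\eta(a)$ times.

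Each path first runs backward along one depot. It may then take one reactive arc and continue along a recipient. If it continues forward, postpone the reactive arc so that it ends at $v$, which only removes backward arcs. The backward arcs of each path now form a loan. □

The next result handles requests of limited total volume. Its proof adapts the critical-set argument of Feldman et al. (1988). Write $U_{\ge t}$ for the nodes of $U$ in periods at least $t$.

**Proposition 5** *In a restricted network, let $\xi$ and $\beta_0$ be nonnegative integer vectors on inventory arcs and nodes. Let $1\le\kappa_1\le\dots\le\kappa_\rho$ be integers such that*

$$\xi(\partial U)\ge\min\{\kappa_t,\ \beta_0(U_{\ge t})\}\qquad\text{for all closed }U\text{ and all }t.$$

*Suppose that requests arrive in order of period, with at most $\beta_0(v)$ at each node $v$ and at most $\kappa_t$ in periods $1,\dots,t$. Then loans can be assigned on arrival so that each arc $a$ is used at most $4\xi(a)$ times.*

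**Proof:** Suppose that the requests of period $t$ are being handled. Let $\eta$ be $4\xi$ minus the use so far. For nodes of periods at least $t$, let $\beta(v)$ be $\beta_0(v)$ minus the requests already served at $v$. For earlier nodes put $\beta(v)=0$.

Call a closed set $U$ *small* if $\xi(\partial U)<\kappa_t$, and *large* otherwise. The hypothesis and Proposition 4(a) give

$$\beta(U)\le\xi(\partial U)<\kappa_t\qquad\text{for small }U,\tag{4}$$

$$\eta(\partial U)\ge4\xi(\partial U)-2\kappa_t\ge2\xi(\partial U)\ge2\kappa_t\qquad\text{for large }U.\tag{5}$$

Put $g(U)=\eta(\partial U)-\beta(U)$. We maintain the invariant that $\eta\ge0$ and that $g(U)\ge0$ for all small $U$. It holds initially by (4). When $t$ advances, $\beta$ does not increase, and a set that changes from large to small has $\eta(\partial U)\ge2\xi(\partial U)\ge\beta(U)$. So the invariant survives this step.

Call a small set *tight* if $g(U)=0$. The empty set is tight. Since closed sets meet each depot in an initial segment,

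$$g(U)+g(U')=g(U\cup U')+g(U\cap U').$$

Let $U$ and $U'$ be tight. Then $g(U\cap U')\ge0$, by the invariant if the intersection is small and by (4) and (5) if it is large. Hence

$$\eta(\partial(U\cup U'))\le\beta(U\cup U')<2\kappa_t.$$

By (5) the union is small, and so it is tight. Consequently, one tight set $U^*$ contains all the others.

Now let a request arrive at $v$, so that $\beta(v)\ge1$. Let $q$ equal $\beta$ on $U^*$ and zero elsewhere, except that $q(v)=1$ if $v\notin U^*$. Then $q\le\beta$, and $q(\mathcal V)\le\kappa_t$ by (4). The invariant and (5) show that $\eta(\partial U)\ge q(U)$ for every closed $U$. Take the family of Proposition 4(b), and assign one of its loans $P$ for $v$. This keeps $\eta\ge0$.

If $U$ is tight, the family contains $q(U)=\eta(\partial U)$ loans for nodes of $U$, and each meets $\partial U$. Thus each meets it exactly once, and no other loan of the family meets it. So $|P\cap\partial U|=\mathbf 1_U(v)$, and $g(U)$ is unchanged. For any other small set, $g(U)\ge1$, and it falls by at most 1 by Proposition 4(a). □

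Our lower bounds use a tree version of the adversary of Azar et al. (1995). Fix integers $L,M\ge1$ and $B,H\ge2$, and take a complete $B$-ary tree with levels $0,\dots,H-1$. Let $w(u)$ be the number of leaves in the subtree of $u$.

Each leaf has a provider, which holds stock $\gamma$ throughout. Each vertex $u$ has a group of recipients with no stock. Every provider in the subtree of $u$ has a lane of time 1 to each member of this group. A group of level $r$ is uncertain only in period $t_r=2+rL$, the providers have no uncertainty, and $\rho=t_{H-1}$. The *outcome of a leaf* divides a shortfall of $Mw(u)$ equally among the group of $u$, for each $u$ on the path from the root to that leaf.

**Proposition 6** *(a) This plan is robust if, for each $u$, no outcome places a shortfall above $\gamma w(u)$ on the groups in the subtree of $u$.*

*(b) A policy with notice $L$ that recovers the outcome of every leaf requires $\gamma\ge HM$, even with fractional flows.*

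**Proof:** (a) Given a closed $U$, consider the vertices whose groups have an uncertain node in $U$, and let $S$ be the topmost of these. Their subtrees are disjoint, and each provider in these subtrees has a node in $U$. Hence $x(\partial U)\ge\gamma\sum_{u\in S}w(u)\ge\vartheta(U)$.

(b) Choose a leaf uniformly at random, and let $u$ be its ancestor of level $r$. At least $Mw(u)$ units must be dispatched to the group of $u$ by period $t_r-1$. These dispatches depend only on $u$, because $t_r-1+L<t_{r+1}$ when $r<H-1$. Given $u$, the leaf is uniform among $w(u)$ possibilities. Its provider therefore sends at least $M$ units to this group in expectation. Summing over the $H$ levels proves the claim. □

We can now treat the scaled budget, which is the principal uncertainty set of Erera et al.

**Theorem 4** *Let $x$ be robust for a scaled budget $k$ in a restricted network. For every integer $N\ge2$, the stock $cx$ is robust with notice $h$, where*

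$$c=\left\lceil 4N+24+8\log_N(2mk)\right\rceil.$$

*For each fixed $L\ge1$, the largest stock factor under notice $L$, over such instances with $h\le L$ and at most $n$ nodes, is $\Theta(\log n/\log\log n)$.*

**Proof:** For $i\ge0$, let $C_i=\{v:N^i\le\hat b(v)<N^{i+1}\}$ and $M_i=kN^i$. Placing full shortfalls on $k$ nodes of $U\cap C_i$, or on all of them if there are fewer, shows that

$$x(\partial U)\ \ge\ \mu_i(U):=\min\{M_i,\ \hat b(U\cap C_i)\}\qquad\text{for all closed }U.\tag{6}$$

Divide the requests at nodes of $C_i$, as they arrive, into consecutive batches of size $M_i$. Serve each batch by a separate application of Proposition 5. In it, take all $\kappa_t=M_i$, and let $\beta_0$ equal $\hat b$ on $C_i$ and zero elsewhere.

For each batch after the first of its class, take $\xi=x$, as (6) permits. Class $C_i$ receives at most $N^{i+1}z(C_i)$ requests, so it has at most $Nz(C_i)/k$ such batches. There are thus at most $N$ of them over all classes. Together they use at most $4Nx$.

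For the first batch of class $C_i$, take $\xi=2x_i$, where

$$x_i(a)=\begin{cases}\min\{x(a),M_i\}&\text{if }x(a)\ge N^i/(2m),\\0&\text{otherwise.}\end{cases}$$

To see that this is permitted, suppose that $\mu_i(U)>0$, so that $N^i\le\mu_i(U)\le M_i$. Truncating each stock at $M_i$ preserves (6). Discarding at most $m$ stocks below $N^i/(2m)$ then loses at most $\mu_i(U)/2$. Hence $2x_i(\partial U)\ge\mu_i(U)$.

Fix an arc $a$. The indices with $M_i\le x(a)$ contribute a geometric sum of at most $2x(a)$ to $\sum_i x_i(a)$. Any other index with $x_i(a)>0$ satisfies $x(a)/k<N^i\le2m\,x(a)$. There are at most $1+\log_N(2mk)$ such indices, and each contributes at most $x(a)$. The first batches therefore use at most $8\bigl(3+\log_N(2mk)\bigr)x$, which proves the formula for $c$.

We may assume that $k\le n$, so that $mk\le n^2$. Taking $N$ of order $\sqrt{\log n}$ gives $c=O(\log n/\log\log n)$.

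For the lower bound, use the tree with $B=H=k$ and $M=1$. Give each vertex $u$ one recipient, with $\hat b=w(u)$. The outcome of every leaf is within budget. Any outcome places a shortfall of at most $w(u)$ on $u$, and at most $k\cdot w(u)/B=w(u)$ on its proper descendants. By Proposition 6, the plan with $\gamma=2$ is robust and has stock factor at least $k/2$. Since the instance has at most $6Lk^k$ nodes, the lower bound follows. □

### 4.4 Alternative Uncertainty Sets

In the two-stage model, changing the budget only changes $\vartheta$ in (1). Under limited notice, it changes the order of the stock factor.

**Theorem 5** *Fix $L\ge1$, and consider robust plans in restricted networks with $h\le L$. Under notice $L$:*

*(a) For per-depot budgets, the stock factor is 1. This holds even with notice 0 and in every network.*

*(b) For absolute and telescoping absolute budgets, the stock factor is at most 4. No bound below 2 holds for all instances.*

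*(c) For telescoping scaled budgets, the largest stock factor over instances with at most $n$ nodes is $\Theta(\log n)$.*

**Proof:** (a) The uncertainty set is a product over depots, so $\vartheta(U)=\sum_j\vartheta(U\cap V^j)$. Proposition 3 applies.

(b) A shortfall of $\min\{k_t,\hat b(U_{\ge t})\}$ can be placed on $U_{\ge t}$ within budget. Thus (1) gives the hypothesis of Proposition 5 with $\xi=x$, $\beta_0=\hat b$ and $\kappa_t=k_t$. The non-telescoping case has $k_t=k$.

For the lower bound, take $k$ providers holding one unit each, with lanes of time 1 to a single recipient. Put $\hat b=k-1$ at the recipient in period 2, and $\hat b=1$ at each provider in period $\rho=L+2$. The plan is robust for absolute budget $k$. After a shortfall of $k-1$ at the recipient, some provider has shipped at least $1-1/k$ before period $\rho$ is announced. A shortfall at that provider forces $c\ge2-1/k$.

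(c) The upper bound follows the argument of Aspnes et al. (1997). Consider only arcs with $x(a)>0$, and loans made of such arcs. Let $\psi(a)$ be the number of uses of $a$ divided by $x(a)$, and put $\Phi=\sum_a(3/2)^{\psi(a)}$. Assign to each request a loan $P$ minimizing

$$\sum_{a\in P}(3/2)^{\psi(a)}/x(a).$$

Since $(3/2)^s-1\le s/2$ for $0\le s\le1$, this increases $\Phi$ by at most half the minimized sum.

The negative part of the outcome also belongs to $\varphi$. Proposition 4(b) therefore supplies loans for all requests within stock $x$. Compare each chosen loan with its counterpart in this family, evaluated at the final $\psi$. Summing over requests gives $\Phi_{\rm final}\le n+\Phi_{\rm final}/2$. Hence $\psi(a)\le\log_{3/2}(2n)$ for every $a$.

For the lower bound, use the tree with $B=2$ and $M=2^{H-1}$. A vertex $u$ of level $r$ has $2^r$ recipients, each with $\hat b=Mw(u)/2^r$. Let $k_1=2$, and let the budget be $2^{r+1}$ from period $t_r$ until the period of the next level. The outcome of a leaf uses $1+2+\dots+2^r<2^{r+1}$ by level $r$, so it is within budget.

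In any outcome, the total shortfall on level $r$ is at most twice the largest possible shortfall of one group of that level. The shortfall in the subtree of $u$ is therefore at most

$$Mw(u)\left(1+2\left(\tfrac12+\tfrac14+\cdots\right)\right)=3Mw(u).$$

By Proposition 6, the plan with $\gamma=3M$ is robust and has stock factor at least $H/3$. The instance has at most $4^H(2+HL)$ nodes, which proves the claim. □

## 5 Using the Results in Practice

Suppose that an operator pools containers within strongly connected regions and learns deviations one longest regional trip ahead. By Theorem 1, the integer program for **TRP2** is then an exact formulation of the multistage problem, so it can be used unchanged. The theorem also covers correlated outcomes, such as an unexpected load that creates a shortfall at one depot and a later surplus at another.

Restricting the recovery actions has a cost that the two-stage model does not show. If each recipient has one provider, notice $2h-1$ suffices by Theorem 3. If providers overlap, no fixed notice suffices for all plans, and the choice of budget matters. An absolute budget then limits the loss to a constant factor.

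The stock factors can also be imposed during planning. Let $c$ be an integer upper bound from Theorem 4 or 5, and replace $\vartheta$ by $c\vartheta$ in (1). A plan $x$ satisfying these inequalities is robust after $\hat b$, and any absolute budget, is multiplied by $c$. Our bounds are unaffected by this scaling, so $cx$ can recover $c\delta$ with notice $h$ for every $\delta\in\varphi$. Dividing by $c$ gives a policy for $x$ itself, although its flows are multiples of $1/c$ and need not be integers.

Several limitations remain. As in the original model, reactive arcs are uncapacitated and their costs are ignored. We also assume that announced deviations are exact. The policies based on Proposition 5 may inspect all of the at most $(\rho+1)^m$ closed sets, and we do not claim that they run in polynomial time. Finally, we have not closed the gap between 2 and 4 in Theorem 5(b), or the gap of $\ell-1$ periods in Theorem 3.

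## References

J.E. Aronson and B.D. Chen. A forward network simplex algorithm for solving multiperiod network flow problems. *Naval Research Logistics Quarterly*, 33:445–467, 1986.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44:486–504, 1997.

A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Operations Research*, 55:662–673, 2007.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18:221–237, 1995.

I. Bakir, A. Erera, and M. Savelsbergh. A robust rolling horizon framework for empty repositioning. *Transportation Research, Part C*, 2022.

B. Bauwens and M. Zimand. Online matching games in bipartite expanders and applications. Preprint, 2022.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

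S. Chand, V.N. Hsu, and S. Sethi. Forecast, solution, and rolling horizons in operations management problems: A classified bibliography. *Manufacturing & Service Operations Management*, 4:25–43, 2002.

O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46:674–711, 2021.

A.L. Erera, J.C. Morales, and M. Savelsbergh. Robust optimization for empty repositioning problems. *Operations Research*, 57:468–483, 2009.

P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM Journal on Discrete Mathematics*, 1:158–173, 1988.

R. Hariharan and P. Zipkin. Customer-order information, leadtimes, and inventories. *Management Science*, 41:1599–1607, 1995.

P.L. Jackson, J.A. Muckstadt, and Y. Li. Multiperiod stock allocation via robust optimization. *Management Science*, 65:794–818, 2019.

Á. Lorca, X.A. Sun, E. Litvinov, and T. Zheng. Multistage adaptive robust optimization for the unit commitment problem. *Operations Research*, 64:32–51, 2016.
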